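# Explaining away the random oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a random oracle contributes to the hardness of problems with unique, verifiable answers, such as inverting a permutation or deciding a language in NP ∩ coNP. We show that on average it contributes nothing. The oracle can be replaced by an explicit, non-cryptographic hash function with a public seed, and any solver for the resulting problem efficiently yields a solver for the original one with nearly the same success probability. In particular, one-way permutations exist in the random oracle model if and only if they exist without an oracle.

Earlier work showed that such problems can be solved with few oracle queries, but not in little time. We obtain efficiency by treating the solver as a blackbox model and explaining its output, following the implicit learning approach of Blanc, Lange, and Tan.

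The worst case behaves in the opposite way. We prove unconditionally that, relative to a random oracle, worst-case one-way permutations exist and UP ∩ coUP is not contained in BQP.

## 1 Introduction

A random oracle is an abundant source of hardness. It gives one-way functions and collision-resistant hashing for free. Whether it also gives the structured hardness of one-way permutations and NP ∩ coNP has been asked since the work of Bennett and Gill [BG81], Rudich [Rud88], and Tardos [Tar89].

The main tool for this question is Smyth's theorem [Smy02]: a function whose values have short certificates is close to a shallow decision tree. The theorem does not say how to find the tree. In their work on explaining blackbox models, Blanc, Lange, and Tan [BLT21] showed that such a tree can be navigated efficiently, given queries to the function. We carry this idea back to the setting that motivated Smyth's theorem.

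**Definition 1 (Certified problems).** A *certified problem* is given by an oracle verifier $V$ running in time $\mathrm{poly}(n)$, with instances $x\in\{0,1\}^{d(n)}$ for a polynomially bounded, efficiently computable $d$.

- A string $y$ is an *answer* to $x$ under the oracle $R$ if $V^R(1^n,x,y,w)$ accepts for some $w$. Both $y$ and $w$ have polynomial length.
- The string $y$ *solves* $x$ under $R$ if it is the only answer.
- The *ambiguity* $\nu(x)$ is the probability, over a random oracle, that $x$ does not have exactly one answer. We write $\nu(n)$ for its average over $x$.

Inverting a permutation has ambiguity $0$. Two nondeterministic oracle machines that are almost surely complementary at all large lengths define a problem with one-bit answers and $\nu(n)\to0$.

**Our main result.** For such problems the random oracle can be provably instantiated.

**Theorem 1.** *Fix a certified problem. For all $n$ and $\varepsilon\in(0,1)$ there is an explicit hash family $\{h_\sigma\}$ with the following properties. The seed $\sigma$ is a uniform string, and both its length and the time to evaluate $h_\sigma$ are $\mathrm{poly}(n,1/\varepsilon)$. There is a randomized $\mathrm{poly}(n,1/\varepsilon)$-time oracle algorithm $\mathrm{Sim}$ such that, for every randomized solver $B$ and every instance $x$,*

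$$\Pr_R\big[\mathrm{Sim}^{B,R}(x)\text{ solves }x\text{ under }R\big]\ \ge\ \Pr_\sigma\big[B(\sigma,x)\text{ solves }x\text{ under }h_\sigma\big]-12\nu(x)-\varepsilon .$$

*Moreover, $x$ has exactly one answer under $h_\sigma$ with probability at least $1-6\nu(x)-\varepsilon$.*

The solver $B$ sees the entire description of the hash function, which consists of a matrix and some polynomials. The algorithm $\mathrm{Sim}$ can only query $R$.

In the next statement, adversaries are probabilistic polynomial-time algorithms. Probabilities are over the oracle, a uniform instance, and the adversary's coins. A permutation in the random oracle model is a polynomial-time oracle algorithm that permutes $\{0,1\}^{d(n)}$ for every oracle.

**Corollary 2.** *Each of the following exists in the random oracle model if and only if it exists without an oracle:*

1. *a one-way permutation;*
2. *a certified problem with one-bit answers and $\nu(n)=o(1)$ that no adversary solves with probability better than $1/2+o(1)$.*

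These results concern instances chosen independently of the oracle. Our second theorem shows that when hard instances may depend on the oracle, it does create structured hardness.

**Theorem 3.** *With probability $1$ over $R$, there is a permutation of $\{0,1\}^*$ that changes lengths by at most one and is computable in polynomial time with $R$, but whose inverse is not computable in bounded-error quantum polynomial time with $R$. Furthermore, with probability $1$,*
$$\mathsf{UP}^R\cap\mathsf{coUP}^R\not\subseteq\mathsf{BQP}^R.$$

### 1.1 Prior work

**Attacks with few queries.** Conjectures of Rudich [Rud88] and Tardos [Tar89], proved by Kahn, Saks, and Smyth [KSS11] and by Smyth [Smy02], show that problems of small ambiguity can be solved on average with few oracle queries. The queries are chosen by brute force, or with the help of a collapse such as $\mathsf P=\mathsf{NP}$. From a one-way permutation in the random oracle model, these arguments therefore extract a separation of complexity classes. Corollary 2 extracts a one-way permutation, which is the strongest possible conclusion.

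**Removing oracles.** Canetti, Goldreich, and Halevi [CGH04] constructed schemes that are secure with a random oracle and insecure under every instantiation. Theorem 1 gives a broad class of problems for which instantiation is sound, up to an inverse-polynomial loss. Couteau, Farshim, and Mahmoody [CFM21] ask when one primitive is useless for building another even alongside further assumptions. Corollary 2 is a result of this kind, and its proof holds relative to any fixed auxiliary oracle.

**Worst-case separations.** A random *permutation* oracle separates NP ∩ coNP from BQP [BBBV97], but there the structure is built into the oracle. For a random oracle, Ghosal, Ishai, Korb, Kushilevitz, Lou, and Sahai [GIK+23] proved $\mathsf P^R\ne\mathsf{NP}^R\cap\mathsf{coNP}^R$, the separation asked for in [BG81], assuming $\mathsf{UP}\not\subseteq\mathsf{RP}$. Theorem 3 needs no assumption and makes the witnesses on both sides unique, which is what a permutation requires.

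### 1.2 Our approach and techniques

Fix an instance $x$, and regard the bits of the oracle as features. The proof of Theorem 1 has three parts.

- *Simulation by implicit learning.* We query $R$ at the addresses on which the solver's output relies. We then run the solver on a random seed consistent with the replies.
- *From certificates to a decision tree.* By Smyth's argument, the correct answer is computed by a shallow tree, both under $R$ and under $h_\sigma$. This tree appears only in the analysis.
- *Finding the addresses.* As in [BLT21, BGLT20], we look for noise stabilizing features. Two difficulties are new. There are exponentially many features, and the solver accepts only seeds, so we cannot flip a single oracle bit. We build the hash function from independently seeded buckets, measure the scores of buckets, and recover addresses by list decoding.

Hashing features into buckets comes from junta testing [FKRSS04]. Our simulator is also related to Unruh's presampling technique [Unr07], which fixes a few oracle entries without providing an efficient way to find them.

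For Theorem 3, the input itself vouches that a hidden witness is unique. Placing a proof of a promise inside the input is the strategy of [GIK+23]. Our proof of the promise is by elimination.

### 1.3 Preliminaries

Choose $\ell=\mathrm{poly}(n)$ so that all of the verifier's queries lie among the first $2^\ell$ strings, and identify these *addresses* with $\mathbb F_2^\ell$. An oracle is then a map $R:\mathbb F_2^\ell\to\{0,1\}$. A *restriction* $\alpha$ fixes the values of $|\alpha|$ addresses, and $R\sim\alpha$ denotes a uniform oracle extending it. Decision trees query addresses and have strings at their leaves.

We use four published results.

**Dual BKR inequality [KSS11].** Let $E_0,E_1$ be subsets of a Boolean cube, and let $R,R'$ be independent and uniform. Consider the event that there are disjoint coordinate sets $C,C'$ such that the values of $R$ on $C$ force membership in $E_0$, and the values of $R'$ on $C'$ force membership in $E_1$. This event has probability at most $\Pr[R\in E_0\cap E_1]$.

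**Bazzi's theorem [Baz09].** There is a constant $c$ such that every $c\log^2(2s/\varepsilon)$-wise independent distribution fools every $s$-term DNF to within $\varepsilon$.

**The Goldreich–Levin theorem [GL89].** Given $\gamma>0$ and access to a randomized procedure $P:\mathbb F_2^\ell\to\mathbb F_2$, one can compute in time $\mathrm{poly}(\ell/\gamma)$ a list of $\mathrm{poly}(\ell/\gamma)$ vectors with the following property. Each $a$ with $\mathbb E_v[(-1)^{P(v)+\langle v,a\rangle}]\ge\gamma$ appears in the list with probability at least $1/2$.

**The quantum search bound [BBBV97].** An algorithm making $Q$ quantum queries finds a single uniformly placed marked item among $W$ items with probability $O((Q+1)^2/W)$.

## 2 Simulating a solver by implicit learning

Throughout Sections 2–4 the instance is fixed, so $B$ is a randomized map from seeds to a finite set $Y$ of strings. We take $Y$ to include all possible answers.

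**Definition 2 (The hash family).** Let $m=2^r$ and let $t$ be a positive integer. A seed $\sigma=(g,s)$ consists of:

- a uniform matrix $g\in\mathbb F_2^{r\times\ell}$, which sends the address $a$ to the *bucket* $ga\in\mathbb F_2^r$;
- for each of the $m$ buckets $j$, an independent uniform polynomial $s_j$ of degree less than $t$ over $\mathbb F_{2^\ell}$.

The value $h_\sigma(a)$ is the first bit of $s_{ga}(a)$.

For every fixed $g$, the function $h_\sigma$ is $t$-wise independent. For $|\alpha|\le t$, let $\mathcal H_\alpha$ be the distribution of $\sigma$ conditioned on $h_\sigma$ extending $\alpha$. Under $\mathcal H_\alpha$ the matrix $g$ is still uniform. Given $g$, the $s_j$ are independent, and each is uniform on an affine space over $\mathbb F_2$. We can therefore sample and resample them by linear algebra.

Let $T$ be a decision tree of depth at most $D$. Its *gap* at $\alpha$ is

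$$\Gamma(\alpha)=\Pr_{\sigma\sim\mathcal H_\alpha}[B(\sigma)=T(h_\sigma)]-\Pr_{\sigma\sim\mathcal H_\alpha,\ R\sim\alpha}[B(\sigma)=T(R)],$$

where $\sigma$ and $R$ are independent in the second term. For an address $a$ not fixed by $\alpha$, let $\delta_a(\alpha)$ be the probability that $T$ queries $a$ on $R\sim\alpha$. For fixed addresses put $\delta_a(\alpha)=0$. Note that $\sum_a\delta_a(\alpha)\le D$.

**Definition 3 (Finders).** A *$(D,\varepsilon)$-finder with list size $L$* is a randomized algorithm that is given $\alpha$ and access to $B$, and outputs a set $\mathcal L$ of at most $L$ addresses. Whenever $|\alpha|+D\le t$, it must satisfy, for every tree $T$ of depth at most $D$,

$$\mathbb E\Big[\sum_{a\in\mathcal L}\delta_a(\alpha)\Big]\ \ge\ \frac{\Gamma(\alpha)-\varepsilon/2}{6}.$$

A finder has no access to $T$ or to $R$.

### 2.1 From finders to simulators

> **Sim**$(B,R)$
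>
> **Given:** A $(D,\varepsilon)$-finder, and access to $B$ and $R$.
>
> 1. Let $N=\lceil12D/\varepsilon\rceil$. Choose $i\in\{0,\dots,N-1\}$ uniformly, and set $\alpha\leftarrow\varnothing$.
> 2. Repeat $i$ times: run the finder on $\alpha$, query $R$ at the addresses it returns, and add the replies to $\alpha$.
> 3. Draw $\sigma\sim\mathcal H_\alpha$ and output $B(\sigma)$.

**Lemma 4 (Finding addresses $\Rightarrow$ simulation).** *If $t\ge NL+D$, then for every tree $T$ of depth at most $D$,*
$$\Pr_R[\mathrm{Sim}(B,R)=T(R)]\ \ge\ \Pr_\sigma[B(\sigma)=T(h_\sigma)]-\varepsilon .$$

*Proof.* Imagine running all $N$ rounds, producing restrictions $\alpha_0,\dots,\alpha_N$. Given the history up to $\alpha_i$, the oracle is distributed as $R\sim\alpha_i$ and is independent of the next list. The expected number of newly queried addresses that lie on the path of $R$ in $T$ is therefore at least $(\Gamma(\alpha_i)-\varepsilon/2)/6$. That path has at most $D$ addresses. Summing over the rounds gives

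$$\frac1N\sum_{i=0}^{N-1}\mathbb E[\Gamma(\alpha_i)]\le\frac\varepsilon2+\frac{6D}N\le\varepsilon .$$

Now fix $i$ and all coins used in Step 2, including those of $B$. Step 2 becomes a decision tree of depth at most $t$. Each of its leaves $\alpha$ is reached with probability $2^{-|\alpha|}$, both by a uniform $R$ and by $h_\sigma$ for a uniform seed. Hence the seed drawn in Step 3 is uniform overall. Given $\alpha_i$, it is independent of $R$. By the definition of the gap,

$$\Pr[\mathrm{Sim}(B,R)=T(R)]=\Pr_\sigma[B(\sigma)=T(h_\sigma)]-\frac1N\sum_{i=0}^{N-1}\mathbb E[\Gamma(\alpha_i)].\qquad\blacksquare$$

## 3 Certificates, decision trees, and Smyth's argument

Suppose the verifier makes at most $k\ge1$ queries. Each accepting run gives a *certificate*: a restriction of size at most $k$ that forces some $y$ to be an answer. Write $\mathrm{Ans}(R)$ for the set of answers, and $\nu$ for the ambiguity of our instance.

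We need a version of Smyth's theorem for many-valued answers. The argument follows [Smy02, KSS11].

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is a tree $T$ of depth at most $D=\lceil k^2/\varepsilon^2\rceil$ with*
$$\Pr_R[\mathrm{Ans}(R)\ne\{T(R)\}]\le6\nu+2\varepsilon.$$

*Proof.* For each $R$ with exactly one answer, fix a certificate consistent with $R$, and let $C(R)$ be its set of addresses. Otherwise let $C(R)=\varnothing$.

At a node $\alpha$, let $p_a=\Pr_{R\sim\alpha}[a\in C(R)]$ for each free address $a$. If some $p_a\ge\varepsilon/k$, query such an $a$, and otherwise stop. Each query lands in $C(R)$ with conditional probability at least $\varepsilon/k$, and at most $k$ queries do so. The expected depth is thus at most $k^2/\varepsilon$. By Markov's inequality, truncating at depth $D$ affects at most an $\varepsilon$ fraction of oracles.

Consider a leaf $\alpha$ of the untruncated tree. Let $\nu_\alpha$ be the ambiguity conditioned on $\alpha$, and let $R,R'\sim\alpha$ be independent. They can fail to have the same unique answer in three ways.

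1. One of them does not have exactly one answer. This has probability at most $2\nu_\alpha$.
2. The sets $C(R)$ and $C(R')$ share a free address. This has probability at most $\sum_ap_a^2\le(\varepsilon/k)\cdot k=\varepsilon$.
3. They have different unique answers, and $C(R),C(R')$ share no free address.

To bound the third probability, color each element of $Y$ independently and uniformly with $0$ or $1$. Let $E_b$ be the set of extensions of $\alpha$ having an answer of color $b$. In case 3, the answers of $R$ and $R'$ receive colors $0$ and $1$ respectively with probability $1/4$. When they do, disjoint sets of free addresses force $R\in E_0$ and $R'\in E_1$. Every oracle in $E_0\cap E_1$ has at least two answers. The dual BKR inequality therefore bounds the probability of case 3 by $4\nu_\alpha$.

Let $q_y=\Pr_{R\sim\alpha}[\mathrm{Ans}(R)=\{y\}]$. We have shown that
$$\max_yq_y\ge\sum_yq_y^2\ge1-6\nu_\alpha-\varepsilon.$$
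Label the leaf by a maximizer, average over the leaves, and add the truncation error. ∎

**Corollary 6.** *There is $t_1=\mathrm{poly}(k,\ell,1/\varepsilon)$ such that, for $t\ge t_1$, the same tree satisfies*
$$\Pr_\sigma[\mathrm{Ans}(h_\sigma)\ne\{T(h_\sigma)\}]\le6\nu+4\varepsilon.$$

*Proof.* Each leaf is reached with the same probability by $R$ and by $h_\sigma$. Conditioned on the leaf, $h_\sigma$ is $(t-D)$-wise independent on the free addresses. At a leaf labeled $y$, the error event is the disjoint union of "some answer other than $y$ exists" and "no answer exists". The first is a DNF and the second is the complement of a DNF. Each has at most $(2^{\ell+1}+1)^k$ terms. By Bazzi's theorem, each probability changes by at most $\varepsilon$. ∎

## 4 An efficient finder

### 4.1 Noise stabilizing scores of buckets

Fix $D\ge2$ and a restriction $\alpha$ with $|\alpha|+D\le t$. Given $g$, all draws of the polynomials $s_j$ below are from their conditional distribution under $\mathcal H_\alpha$.

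**Definition 4 (Score of a bucket).** Fix $g$ and a bucket $j$. Draw $s$, and obtain $s'$ by independently redrawing each $s_i$ with $i\ne j$ with probability $1/D$. Obtain $s''$ from $s'$ by also redrawing coordinate $j$. With independent coins in each call to $B$, define
$$I_j(g)=\Pr[B(g,s)=B(g,s')]-\Pr[B(g,s)=B(g,s'')].$$

This is the analogue for buckets of the score in [BLT21].

Let $F(s)\in\mathbb R^Y$ be the probability vector of $B(g,s)$, so that $\|F(s)\|_2\le1$. Let $F=\sum_SF^{=S}$ be its orthogonal (Efron–Stein) decomposition over sets $S$ of buckets [OD14, Chapter 8]. The weights $w_S=\mathbb E\|F^{=S}\|_2^2$ sum to at most $1$.

If each coordinate $i$ is kept with probability $\rho_i$ and otherwise redrawn, two calls to $B$ agree with probability $\sum_Sw_S\prod_{i\in S}\rho_i$. With $\rho=1-1/D$, this gives

$$I_j(g)=\sum_{S\ni j}\rho^{|S|-1}w_S\in[0,1],\qquad\sum_jI_j(g)\le D.\tag{1}$$

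The second bound uses $q\rho^{q-1}\le1+\rho+\dots+\rho^{q-1}\le D$ for every $q\ge 1$.

**Lemma 7 (Scores control the gap).** *For every tree $T$ of depth at most $D$,*
$$\Gamma(\alpha)\le3\sum_a\delta_a(\alpha)\ \mathbb E_g\Big[\sqrt{I_{ga}(g)}\Big].$$

*Proof.* We use the hybrid argument of O'Donnell, Saks, Schramm, and Servedio [OSSS05]. Fix $g$. Evaluate $T(h_{(g,s)})$ by answering fixed addresses from $\alpha$, and by reading all of $s_{ga}$ when a free address $a$ is queried. This is a decision tree that reads at most $D$ coordinates of $s$. Let $e(s)\in\mathbb R^Y$ be the standard basis vector of its output.

Since $|\alpha|+D\le t$, the path taken in $T$ has the same distribution as for $R\sim\alpha$, whatever $g$ is. This has two consequences. First, bucket $j$ is read with probability at most $\sum_{a:ga=j}\delta_a(\alpha)$. Second, $\Gamma(\alpha)=\mathbb E_g[\Gamma_g]$, where
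$$\Gamma_g=\mathbb E\langle F,e\rangle-\langle\mathbb EF,\mathbb Ee\rangle .$$
The function $e$ is a sum of functions of at most $D$ coordinates each. We may therefore replace $F$ by $G=\sum_{|S|\le D}F^{=S}$ in this expression.

Let $s,\tilde s$ be independent, and let $j_1,\dots,j_q$ be the distinct buckets read on $s$, in order. Let $u^i$ agree with $s$ on $j_{i+1},\dots,j_q$ and with $\tilde s$ elsewhere. Then $u^0$ is distributed as $s$ and has $e(u^0)=e(s)$, while $u^q=\tilde s$. Hence

$$\Gamma_g=\mathbb E\langle G(u^0)-G(u^q),e(s)\rangle\le\mathbb E\sum_{i=1}^q\|G(u^{i-1})-G(u^i)\|_2 .$$

Condition on the first $i-1$ values read. These determine whether $i\le q$, and if so they determine $j=j_i$. The point $u^{i-1}$ uses none of the conditioned values, so it still has the product distribution. The point $u^i$ is obtained from it by redrawing coordinate $j$. By Cauchy–Schwarz, the conditional expectation of the $i$-th term is at most

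$$\Big(2\sum_{S\ni j,\ |S|\le D}w_S\Big)^{1/2}\le3\sqrt{I_j(g)},$$

where we used (1) and $\rho^{D-1}\ge1/3$. Thus
$$\Gamma_g\le3\sum_j\Pr[j\text{ is read}]\sqrt{I_j(g)}\le3\sum_a\delta_a(\alpha)\sqrt{I_{ga}(g)}.$$
Averaging over $g$ completes the proof. ∎

### 4.2 From buckets to addresses

Set $\theta=\varepsilon^2/(72D^2)$ and $\gamma=\theta^2/(8D)$. Let the number of buckets $m$ be the least power of two with $m-1\ge1/\gamma$. Call an address $a$ *prominent* if $\Pr_g[I_{ga}(g)\ge\theta]\ge\theta$.

**Lemma 8.** *There is a $(D,\varepsilon)$-finder whose list size is $L=\mathrm{poly}(\ell,D,1/\varepsilon)$, independent of $t$ and $B$. It runs in time $\mathrm{poly}(\ell,D,1/\varepsilon,t)$, counting calls to $B$ and comparisons of their outputs as single steps.*

*Proof.* Define a procedure $\mathrm{Guess}(g)$ as follows. By sampling, estimate all $m$ scores so that, with probability at least $1/2$, every estimate is within $\theta/4$. Output a uniform bucket among those whose estimate is at least $3\theta/4$, or bucket $0$ if there are none.

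When the estimates are accurate, every bucket of score at least $\theta$ is a candidate. Every candidate has score at least $\theta/2$, so by (1) there are at most $2D/\theta$ candidates. For each prominent $a$, therefore,

$$\Pr_g[\mathrm{Guess}(g)=ga]\ge\theta\cdot\frac12\cdot\frac{\theta}{2D}=2\gamma .$$

Next define $P(v)$ for $v\in\mathbb F_2^\ell$. Choose a uniform nonzero $u\in\mathbb F_2^r$, choose $g$ uniformly subject to $u^{\mathsf T}g=v^{\mathsf T}$, and output $\langle u,\mathrm{Guess}(g)\rangle$. When $v$ is uniform, $g$ is uniform and independent of $u$. For every $z\ne0$ we have $\mathbb E_u[(-1)^{\langle u,z\rangle}]=-1/(m-1)$. So for prominent $a$,

$$\mathbb E\big[(-1)^{P(v)+\langle v,a\rangle}\big]=\mathbb E\big[(-1)^{\langle u,\mathrm{Guess}(g)+ga\rangle}\big]\ge2\gamma-\frac1{m-1}\ge\gamma .$$

The finder outputs the Goldreich–Levin list for $P$. This list contains each prominent address with probability at least $1/2$.

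Let $\Delta$ be the sum of $\delta_a(\alpha)$ over prominent $a$. If $a$ is not prominent, then $\mathbb E_g[I_{ga}(g)]\le2\theta$. Lemma 7 and Jensen's inequality give
$$\Gamma(\alpha)\le3\Delta+3D\sqrt{2\theta}=3\Delta+\varepsilon/2 .$$
Hence $\mathbb E[\sum_{a\in\mathcal L}\delta_a(\alpha)]\ge\Delta/2\ge(\Gamma(\alpha)-\varepsilon/2)/6$. ∎

### 4.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Apply the preceding results with $\varepsilon'=\varepsilon/7$ and $D=\lceil k^2/\varepsilon'^2\rceil$. Take $m$ and $L$ from Section 4.2. Since $L$ does not depend on $t$, we may choose $t=\max(t_1,NL+D)$. All parameters are $\mathrm{poly}(n,1/\varepsilon)$, and none depends on $x$ or $B$.

On input $x$, run $\mathrm{Sim}$ with the solver $B(\cdot,x)$. Let $T$ be the tree of Lemma 5 for $x$. By Lemma 5, Lemma 4, and Corollary 6, in that order,

$$\begin{aligned}
\Pr[\mathrm{Sim}\text{ solves }x\text{ under }R]&\ge\Pr[\mathrm{Sim}=T(R)]-6\nu(x)-2\varepsilon'\\
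&\ge\Pr[B(\sigma,x)=T(h_\sigma)]-6\nu(x)-3\varepsilon'\\
&\ge\Pr[B(\sigma,x)\text{ solves }x\text{ under }h_\sigma]-12\nu(x)-7\varepsilon'.
\end{aligned}$$

The last assertion of the theorem follows from Corollary 6. ∎

*Proof of Corollary 2.* An oracle-free object remains hard in the random oracle model, because an adversary's oracle can be simulated by sampling replies as needed. We prove the other direction.

For item 1, let $\pi^R$ be a one-way permutation in the random oracle model. Apply Theorem 1 with $\varepsilon=1/4$ to the problem of inverting it, which has ambiguity $0$. The map
$$\Pi(\sigma,y)=(\sigma,\pi^{h_\sigma}(y))$$
is an oracle-free polynomial-time permutation. In both models the image of a uniform $y$ is uniform and independent of the oracle. An adversary that inverts $\Pi$ with probability at least $1/2$ for infinitely many $n$ thus gives one that inverts $\pi^R$ with probability at least $1/4$ for those $n$. So $\Pi$ is weakly one-way. By Yao's amplification theorem [Yao82], a direct product of polynomially many copies of $\Pi$ is one-way, and it is again a permutation.

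For item 2, take $\varepsilon=1/n$. Consider the oracle-free problem whose instances are pairs $(\sigma,x)$ and whose verifier is $V^{h_\sigma}$. Its ambiguity is at most $6\nu(n)+1/n=o(1)$. An adversary solving it with probability $p$ gives one solving the original problem with probability at least $p-12\nu(n)-1/n$. Hence $p\le1/2+o(1)$. ∎

## 5 Worst-case one-way permutations

### 5.1 Uniqueness by elimination

For each *level* $j\ge2$, let $\lambda=j^3$. Let $K$ be an integer within $1$ of $e^\lambda$, obtained by a fixed approximation algorithm, and let $M=\lceil K/j^2\rceil$.

Level $j$ has $M$ *pools*, each with $K$ *locks*. A lock is a table of $\lambda2^K$ entries of $K$ bits each. All tables occupy disjoint, efficiently addressable parts of the oracle. A *key* of a lock is the index of an all-zero entry.

A *claim* names a level, a pool, and a lock $u$ in that pool. It also lists two distinct indices for every other lock in the pool. The claim is *valid* if all listed indices are keys. We use a prefix-free encoding in which level-$j$ claims have length $\Theta(K^2)$. Validity can be checked in polynomial time.

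**Lemma 9.** *With probability $1$, at all sufficiently large levels:*

1. *the lock named by every valid claim has exactly one key;*
2. *a valid claim exists.*

*Proof.* A lock has no key with probability $p_0=(1-2^{-K})^{\lambda2^K}$, and exactly one key with probability $p_1=\lambda p_0/(1-2^{-K})$. Let $c=1-p_0-p_1$. As $j\to\infty$,

$$Kp_0=1+O(e^{-\lambda}),\qquad Kp_1=\lambda+o(1),\qquad c^{K-1}=e^{-\lambda-1+o(1)} .$$

The last estimate uses $K(p_0+p_1)^2=o(1)$.

A pool admits a valid claim exactly when at least $K-1$ of its locks have two or more keys. Call such a pool *useful* if one of its locks has exactly one key, and *misleading* otherwise. In a useful pool, every valid claim must name the lock with one key. We have

$$\Pr[\text{misleading}]=c^K+Kp_0c^{K-1}=\Theta(e^{-\lambda}),\qquad
\Pr[\text{useful}]=Kp_1c^{K-1}=\Theta(\lambda e^{-\lambda}).$$

There are $M=\Theta(e^\lambda/j^2)$ independent pools. So some pool is misleading with probability $O(1/j^2)$, and no pool is useful with probability $e^{-\Omega(j)}$. Both bounds are summable, and the Borel–Cantelli lemma applies. ∎

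This does not conflict with Lemma 5. Conditioned on one fixed claim being valid, its lock almost certainly has many keys. However, the $K$ locks of a pool fail in this way on the same event, whereas they succeed on $K$ disjoint events.

### 5.2 Proof of Theorem 3

Fix an oracle satisfying Lemma 9, and treat claims at its finitely many exceptional levels as invalid. Every valid claim $z$ then determines a unique key $w(z)$.

*The key is hard to find.* If level $j$ has a useful pool, let $z_j$ be the claim for the first such pool that lists the first two keys of every other lock. Condition on which pool and lock these are, and on the entire oracle outside that lock. This fixes $z_j$. The lock is now distributed as a table of independent uniform nonzero entries, with one independent uniform position overwritten by zero.

Fix that table as well. An oracle query can then be simulated with $O(1)$ queries to the indicator of the overwritten position. By the quantum search bound, any fixed polynomial-time quantum algorithm outputs $w(z_j)$ on input $z_j$ with probability at most $\mathrm{poly}(K)\,2^{-K}$, averaged over the oracle. By Markov's inequality and Borel–Cantelli, almost surely its success probability on $z_j$ is below $1/2$ for all large $j$. There are countably many algorithms, so almost surely this holds for all of them.

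*The language.* Let $\mathcal K$ consist of the pairs $(z,i)$ such that $z$ is a valid claim and the $i$-th bit of $w(z)$ exists and equals $1$. Malformed inputs and invalid claims are recognized deterministically. On any other input, a machine guesses an index and checks that it is a key of the named lock. Exactly one guess succeeds, and it reveals the bit. Hence $\mathcal K\in\mathsf{UP}^R\cap\mathsf{coUP}^R$. A $\mathsf{BQP}^R$ algorithm for $\mathcal K$, after amplification, would recover $w(z_j)$ bit by bit. So $\mathcal K\notin\mathsf{BQP}^R$.

*The permutation.* Homan and Thakur [HT03] showed that worst-case one-way permutations correspond to hard languages in UP ∩ coUP. In our case the permutation can be written directly. Consider strings consisting of a valid claim $z$, then a fixed-length field holding an index or a special symbol $\bot$, then a run of zeros. For each valid $z$, let $\pi$ move one step along the two-way infinite chain

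$$\cdots\to z\,w(z)\,00\to z\,w(z)\,0\to z\,w(z)\to z\,\bot\to z\,\bot\,0\to z\,\bot\,00\to\cdots$$

and let $\pi$ fix all other strings. The chains are disjoint, so $\pi$ is a permutation, and it changes lengths by at most one. Computing it requires only checking a claim and testing whether a given index is a key. Inverting it at $z_j\bot$ reveals $w(z_j)$. ∎

## 6 Conclusion

A random oracle supplies worst-case one-way permutations unconditionally. Cryptographic one-way permutations exist with it only if they exist without it. The second statement rests on an algorithm from explainable machine learning: explaining a solver's output identifies the oracle entries needed to imitate that solver.

**Limitations of our work.** Theorem 1 concerns instances that are independent of the oracle. Its seed length grows with $1/\varepsilon$, so a single hash family preserves hardness only up to a fixed inverse polynomial. The oracle-free problem in item 2 of Corollary 2 has a unique answer on most instances, rather than on all of them. Theorem 3 has few hard keys per level, so it gives no lower bound against algorithms with oracle-dependent advice.

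**Future directions.**

- *Public keys.* Our simulator never needs to know the verifier. Can this be used to remove the oracle from trapdoor permutations or public-key encryption, where instances depend on private oracle queries?
- *Advice.* Is $\mathsf{UP}^R\cap\mathsf{coUP}^R\not\subseteq\mathsf P^R/\mathrm{poly}$ with probability $1$?
- *Length preservation.* Can the permutation of Theorem 3 be made to preserve lengths exactly?
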